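# TWO PHASE TRANSITIONS FOR k-MEDIAN AND k-MEANS CORESETS IN METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a small constant error, coresets for $k$-median and $k$-means clustering in $n$-point metric spaces have worst-case size $\Theta(k\log n)$. We ask how much error must be accepted before the logarithm disappears, and show that it disappears in two steps. A coreset has *distortion* $D$ if it estimates the cost of every set of $k$ centers within a factor between $1$ and $D$. Let $\psi=(5+\sqrt{17})/2\approx4.56$. For fixed $D$, large $k$, and $n\ge k^2$, the optimal size for $k$-median is $\Theta(k\log n)$ if $1<D<\psi$, it is $\Theta(k\sqrt{\log n})$ if $\psi<D<6$, and it is $\Theta(k)$ if $D>6$. For $k$-means the critical values are $\psi^2$ and $36$. The second critical value also governs streams chosen by an adversary who sees the coreset. Above it, storing $\mathrm{poly}(k,\log n)$ points suffices. Below it, $\Omega(n)$ points must be stored.

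**Key words.** $k$-median clustering, $k$-means clustering, coreset, distortion, lower bounds, adversarially robust streaming

**AMS subject classifications.** 68W25, 68Q25, 68W27

## 1. Introduction.

Center-based clustering represents a data set by $k$ of its points. In *$k$-median clustering* each point pays its distance to the closest center, and in *$k$-means clustering* it pays the square of that distance. A *$(k,\varepsilon)$-coreset* is a weighted subset of the data on which every choice of centers has the right cost up to a factor $1\pm\varepsilon$.

Chen [6] gave the first coresets for general metric spaces, of size $O(k^2\varepsilon^{-2}\log^2n)$. Feldman and Langberg [10] for $k$-median, and Cohen-Addad, Saulpic, and Schwiegelshohn [9] for $k$-means, reduced this to $k\varepsilon^{-2}\log n$, up to factors polylogarithmic in $1/\varepsilon$. In Euclidean and doubling spaces the size can be made independent of $n$ [18, 11, 22, 16]. In general metrics it cannot. Baker et al. [1] proved a lower bound of $\Omega(k\varepsilon^{-1}\log n)$, and Cohen-Addad et al. [8] raised it to $\Omega(k\varepsilon^{-2}\log n)$, stated for $\varepsilon<1/2$.

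These bounds do not say whether the logarithm is needed for every $\varepsilon<1$. Smaller summaries are known to preserve approximately optimal solutions [13, 21], but they need not estimate the cost of every solution. For example, the optimal centers, weighted by their cluster sizes, report cost zero for themselves.

A related issue arises in streams, where a summary must also serve centers that arrive later. Chen's sampling handles this if the stream is fixed in advance. In the adversarially robust model [2], each new point may depend on earlier outputs. Euclidean coresets can be maintained in this model [5]; see also [14]. For general metrics, Cohen et al. [7] robustly maintain approximately optimal centers. Robustness is known to be expensive for some other problems [17], but we know of no such result for metric coresets.

**Our results.** Let $z=1$ for $k$-median and $z=2$ for $k$-means. We measure error by the distortion $D=(1+\varepsilon)/(1-\varepsilon)$, and set $\psi=(5+\sqrt{17})/2$. For fixed $D$, all $k\ge k_0(D)$, and all $n\ge k^2$, the optimal worst-case coreset size is as follows.

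| Distortion | Error for $k$-median | Size |
|---|---|---|
| $1<D<\psi^z$ | $0<\varepsilon<(1+\sqrt{17})/8$ | $\Theta(k\log n)$ |
| $\psi^z<D<6^z$ | $(1+\sqrt{17})/8<\varepsilon<5/7$ | $\Theta(k\sqrt{\log n})$ |
| $D>6^z$ | $5/7<\varepsilon<1$ | $\Theta(k)$ |

The upper bound in the first row is from [10, 9], and the lower bound in the last row is trivial. We prove the other four bounds. The upper bounds hold for all $k$ and $n$. The last is attained deterministically in polynomial time, while our construction for the middle row takes $n^{O(k)}$ time.

If centers may lie outside the input, there is only one transition, at $9^z$. For adversarially robust streaming, the space needed jumps from $\mathrm{poly}(k,\log n)$ to $\Omega(n)$ points exactly at $6^z$.

Our starting point is that weighted centers underestimate costs by a bounded additive amount. An additive offset, as in [11], would repair this. We imitate the offset by a weighted set whose cost is never too small and never too large, and the critical values measure how well this can be done.

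Several tools are borrowed. Section 3 uses radii similar to those of Mettu and Plaxton [19], in a packing argument in the spirit of Gonzalez [12]. Section 4 uses a variant of importance sampling [18, 10], and the idea of clustering pieces of a set separately [13]. Section 5 extends the instances of [1, 8], in which a center singles out the points of the coreset.

Section 2 fixes notation. Sections 3 and 4 give the two constructions, and section 5 shows that they are optimal. Section 6 treats outside centers and streams, and section 7 lists open problems.

## 2. Problem definition.

Let $(X,\mathbf d)$ be a metric space and $P\subseteq X$ a set of $n>k$ points, each of weight one. Other weighted sets may have arbitrary positive real weights $\mathbf w(\cdot)$. Sums and multiples of weighted sets act on the weights. For a weighted set $S$ and a function $g\ge0$, let
$$\|g\|_S=\Big(\sum_{p\in S}\mathbf w(p)\,g(p)^z\Big)^{1/z}.$$
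Write $\mathbf d_C(p)=\min_{c\in C}\mathbf d(c,p)$, which is $\infty$ if $C=\emptyset$. Let $\mathrm{cost}(C,S)=\|\mathbf d_C\|_S^z$ and $F(C)=\|\mathbf d_C\|_P$. Let $\mathcal C$ be the family of nonempty subsets of $P$ with at most $k$ points, so $|\mathcal C|\le n^k$. Put $\alpha=\min_{C\in\mathcal C}F(C)>0$.

**DEFINITION 2.1** (distortion). *A weighted set $S\subseteq P$ is a* coreset of distortion $D$ *if*
$$\mathrm{cost}(C,P)\le\mathrm{cost}(C,S)\le D\cdot\mathrm{cost}(C,P)\quad\text{for all }C\in\mathcal C.$$

Up to scaling the weights, this is a $(k,\varepsilon)$-coreset with $\varepsilon=(D-1)/(D+1)$.

Throughout, $\eta>0$ is a sufficiently small constant chosen according to $D$. Constants in error terms such as $O(\eta)$ are absolute, while constants in size bounds may depend on $\eta$. We also fix
$$\chi=\frac{\sqrt{17}-1}{4},\qquad\text{so that}\qquad 1+2\chi=\frac2\chi,\qquad \psi=3+2\chi=(1+2\chi)(1+\chi).$$

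Let $S[C]$ be the weighted set obtained by moving each point of $S$ to its nearest point of $C$.

**OBSERVATION 2.2.**

(i) *Suppose that $S'$ is obtained from $S$ by moving weights $w_i$ over distances $\ell_i$, where $\sum_iw_i\ell_i^z\le r^z$. Then $|\,\|g\|_S-\|g\|_{S'}|\le r$ for every 1-Lipschitz $g\ge0$. For $S'=S[C]$ one may take $r=\|\mathbf d_C\|_S$.*

(ii) *Every $C\subseteq X$ with $|C|\le k$ has $F(C)\ge\alpha/2$. The same holds for a weighted input.*

Part (i) is Minkowski's inequality. For part (ii), replacing each center by its nearest input point at most doubles $\mathbf d_C$ on $P$.

**LEMMA 2.3.** *Let $H,\Gamma\subseteq P$ be weighted sets, $x,y>0$, and $0\le\delta<1$. Suppose that every $C$ in some family of center sets satisfies*
$$\|\mathbf d_C\|_H\le xF(C),\qquad\|\mathbf d_C\|_\Gamma\le yF(C),\qquad\|\mathbf d_C\|_H+\|\mathbf d_C\|_\Gamma\ge(1-\delta)F(C).$$
*Then a reweighting of $H\cup\Gamma$ has distortion $((x+y)/(1-\delta))^z$ on this family.*

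*Proof.* Let $\theta=x/(x+y)$ and $S=\theta^{1-z}H+(1-\theta)^{1-z}\Gamma$. Convexity gives $(h+v)^z\le\theta^{1-z}h^z+(1-\theta)^{1-z}v^z$ for $h,v\ge0$, with equality at $(h,v)=(x,y)$. Hence $(1-\delta)F(C)\le\|\mathbf d_C\|_S\le(x+y)F(C)$. Divide the weights by $(1-\delta)^z$. □

## 3. Coreset of size $O(k)$.

### 3.1. The coreset construction.

#### 3.1.1. Step 1: Choosing centers.

Start from a constant factor approximation [15], and repeatedly add the input point that lowers the cost most. Adding all the optimal centers would bring the cost down to at most $\alpha^z$, so each addition removes at least a $1/k$ fraction of the excess over $\alpha^z$ (compare [20]). After $O(k\log(1/\eta))$ additions we have a set $\mathcal A$ with $\bar\alpha:=F(\mathcal A)\le(1+\eta)\alpha$.

If $\bar\alpha=0$, return $P$. Otherwise, write $a=\mathbf d_{\mathcal A}$ and set
$$\kappa=1+\frac{\ln(2/\eta)}{\eta},\qquad m=\Big\lceil\frac{k\kappa+|\mathcal A|}{\eta}\Big\rceil,\qquad f=\frac{\bar\alpha^z}{m}.$$

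#### 3.1.2. Step 2: Carving balls.

Every point starts with *residual weight* one. Round $j$ proceeds as follows.

1. Among points of positive residual weight, choose $\gamma_j$ to maximize $a(\gamma_j)$.
2. Let $\omega(r)$ be the residual weight within distance at most $r$ of $\gamma_j$. Let $\rho_j$ be the smaller of $2a(\gamma_j)$ and $\min\{r:r^z\omega(r)\ge f\}$.
3. Remove all residual weight at distance less than $\rho_j$ from $\gamma_j$. Also remove as much as possible at distance exactly $\rho_j$, subject to the total removed weight $\mu_j$ satisfying $\mu_j\rho_j^z\le f$.

The choice of $\rho_j$ makes the last step feasible. Stop after $m$ rounds, or earlier if no weight remains. Let $\Gamma$ consist of the points $\gamma_j$ with weights $\mu_j$, and let $\beta^z=\sum_j\mu_j\rho_j^z\le\bar\alpha^z$.

If $m$ rounds were performed, put $H=P[\mathcal A]$ and $r=\bar\alpha$. Otherwise put $H=\Gamma$ and $r=\beta$. The coreset is the combination of $H$ and $2^z\Gamma$ given by Lemma 2.3.

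### 3.2. Proof of correctness.

Each round empties an open ball, so
$$\mathbf d(\gamma_i,\gamma_j)\ge\rho_i\qquad\text{for }i<j.\tag{1}$$
Say that a point $c\in X$ *spoils* round $j$ if $\mathbf d(c,\gamma_j)<(1-\eta)\rho_j/2$.

**CLAIM 3.1.** *Assume (1) and let $x>0$. A point $c$ spoils at most $\kappa$ rounds with $x\le\rho_j\le4x/\eta^2$.*

*Proof.* If $c$ spoils $i<j$, then $\rho_i<(1-\eta)(\rho_i+\rho_j)/2$. Thus $\rho_j/\rho_i>(1+\eta)/(1-\eta)\ge e^{2\eta}$. At most $1+\ln(4/\eta^2)/(2\eta)=\kappa$ such radii fit in the interval. □

**LEMMA 3.2.** *For every nonempty $C\subseteq X$ with $|C|\le k$, both $\|\mathbf d_C\|_H$ and $\|\mathbf d_C\|_\Gamma$ are at most $F(C)+\bar\alpha$, and*
$$F(C)\le\|\mathbf d_C\|_H+2\|\mathbf d_C\|_\Gamma+O(\sqrt\eta)\,\bar\alpha.$$

*Proof.* The set $\Gamma$ arises by moving part of the weight of $P$, at total cost at most $\beta^z$. If we stopped early, all of $P$ is moved. Observation 2.2 therefore gives both upper bounds, as well as $F(C)\le\|\mathbf d_C\|_H+r$. It remains to bound $r$.

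Call round $j$ *narrow* if $\rho_j<\eta a(\gamma_j)$. A point $p$ that loses weight in a narrow round has $a(p)\ge a(\gamma_j)/2\ge\rho_j/(2\eta)$. So narrow rounds contribute at most $(2\eta)^z\bar\alpha^z$ to $\beta^z$.

Suppose that $c$ spoils a round $j$ that is not narrow. Then $\mathbf d(c,\gamma_j)<(1-\eta)a(\gamma_j)$, so $\eta a(\gamma_j)<a(c)<2a(\gamma_j)$. It follows that $\eta a(c)/2\le\rho_j\le2a(c)/\eta$. By Claim 3.1, the points of $C$ spoil at most $k\kappa$ such rounds. Hence
$$(2\|\mathbf d_C\|_\Gamma)^z\ge(1-\eta)^z\big(\beta^z-(2\eta)^z\bar\alpha^z-k\kappa f\big).\tag{2}$$

If $\mu_j\rho_j^z<f$, then round $j$ empties the closed ball of radius $2a(\gamma_j)$. By the choice of $\gamma_j$, this ball contains all remaining points served by the same center of $\mathcal A$ as $\gamma_j$. This happens at most $|\mathcal A|$ times, so $\beta^z\ge r^z-|\mathcal A|f$ under either definition of $r$.

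Since $(k\kappa+|\mathcal A|)f\le\eta\bar\alpha^z$, the right side of (2) is at least $r^z-O(\eta)\bar\alpha^z$. Taking $z$th roots gives $r\le2\|\mathbf d_C\|_\Gamma+O(\sqrt\eta)\bar\alpha$. □

For $C\in\mathcal C$ we have $\bar\alpha\le(1+\eta)F(C)$. Lemma 2.3 thus applies to $H$ and $2^z\Gamma$ with $x=2+\eta$, $y=4+2\eta$, and $\delta=O(\sqrt\eta)$. This proves the following.

**THEOREM 3.3.** *For every fixed $D>6^z$, a coreset of distortion $D$ and size $O(k)$ can be computed deterministically in polynomial time, in any metric space.*

## 4. Coreset of size $O(k\sqrt{\log n})$.

We now have two candidates for the set $\Gamma$ of Lemma 2.3. If many center sets lie far from each other, we use a mixture of them. Otherwise, a small sample of $P$ works.

### 4.1. The coreset construction.

Let $\mathcal A=\{a_1,a_2,\dots\}\in\mathcal C$ be optimal and let $a=\mathbf d_{\mathcal A}$. For a sufficiently large constant $K=K(\eta)$, set
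$$L=k\sqrt{\ln n}+2/\eta,\qquad T=\big\lceil2\sqrt{\ln n}/\eta\big\rceil,\qquad s=\lceil KL\rceil.$$

#### 4.1.1. Step 1: Covering the center sets.

For $Y,C\in\mathcal C$, say that $Y$ *shadows* $C$ if $\|\mathbf d_Y\|_{P[C]}\le\chi F(C)$.

Begin with $\mathcal C'=\mathcal C$ and $\mathcal Y=\emptyset$. While $\mathcal C'$ is nonempty and some $Y\in\mathcal C$ shadows at least an $e^{-L}$ fraction of it, add $Y$ to $\mathcal Y$ and delete from $\mathcal C'$ the sets that it shadows. At the end, $|\mathcal Y|\le1+e^Lk\ln n$.

#### 4.1.2. Step 2: Random sampling.

*Case 1: $\mathcal C'\ne\emptyset$.* Draw $C_1,\dots,C_T$ independently and uniformly from $\mathcal C'$, and put
$$H=P[\mathcal A],\qquad\Gamma=\frac1T\sum_{t=1}^T\Big(\frac{\alpha}{\chi F(C_t)}\Big)^zP[C_t].$$

*Case 2: $\mathcal C'=\emptyset$.* Let the cluster of $a_i$ have $n_i$ points and cost $c_i$. A *sample* is obtained from $P[\mathcal A]$ by making $s_i=\lceil sc_i/\alpha^z\rceil$ independent draws in each cluster with $c_i>0$. A draw picks a point $p$ of the cluster with probability
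$$\pi(p)=\frac{1-\eta}{n_i}+\frac{\eta\,a(p)^z}{c_i},$$
and moves weight $\omega(p)=(1-\eta)/(s_i\pi(p))$ from $a_i$ to $p$. Observe that
$$\omega(p)\le\frac{n_i}{s_i},\qquad\omega(p)a(p)^z\le\tau:=\frac{\alpha^z}{\eta s}.\tag{3}$$
So no weight becomes negative. There are at most $s+k\le2s$ draws, and a sample has at most $3s$ points.

Take independent samples $\Gamma_1,\dots,\Gamma_T$. Let $C_t\in\mathcal C$ minimize $\|\mathbf d_C\|_{\Gamma_t}$, and call the minimum $r_t$. Put
$$H=\frac1T\sum_{t=1}^T\Gamma_t[C_t],$$
and let $\Gamma$ be the sample with the *largest* value of $r_t$.

In both cases we combine $H$ and $\Gamma$ by Lemma 2.3. The result has at most $k(T+1)+3s=O(k\sqrt{\log n})$ points.

### 4.2. Proof of correctness.

**LEMMA 4.1.** *In Case 1, with probability at least $1/2$, Lemma 2.3 applies on $\mathcal C$ with $x=2$, $y=2/\chi$, and $\delta=\eta$.*

*Proof.* A fixed $C\in\mathcal C$ shadows at least $\eta T$ of the sets $C_t$ with probability at most $2^Te^{-L\eta T}\le n^{-2k}$. With probability at least $1/2$, no $C$ does so. Then $\|\mathbf d_C\|_\Gamma^z\ge(1-\eta)\alpha^z$ for all $C\in\mathcal C$, and therefore
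$$F(C)\le\|\mathbf d_C\|_H+\alpha\le\|\mathbf d_C\|_H+\|\mathbf d_C\|_\Gamma+\eta F(C).$$
Moreover, $\|\mathbf d_C\|_H\le F(C)+\alpha\le2F(C)$. Finally, for every $t$,
$$\frac{\alpha}{\chi F(C_t)}\|\mathbf d_C\|_{P[C_t]}\le\frac{\alpha\,(F(C)+F(C_t))}{\chi F(C_t)}\le\frac2\chi F(C).\qquad\square$$

**LEMMA 4.2.** *Let $g\ge0$ be 1-Lipschitz on $P$.*

(i) *Every sample $\Gamma'$ satisfies $\|g\|_{\Gamma'}\le\|g\|_P+3\alpha/\eta$.*

(ii) *If $\|g\|_P\ge\alpha$ and $\bar\Gamma$ is the average of $t$ independent samples, then $|\,\|g\|_{\bar\Gamma}^z-\|g\|_P^z|\le12\eta\|g\|_P^z$ with probability at least $1-2\exp(-\eta^6st/16)$.*

*Proof.* By (3), the moves that turn $P[\mathcal A]$ into a sample cost at most $2s\tau=2\alpha^z/\eta$. Observation 2.2 gives (i).

For (ii), let $h=\|g\|_{P[\mathcal A]}\le2\|g\|_P$. Then $\|g\|_{\bar\Gamma}^z=h^z+t^{-1}\sum\Delta$, where the sum is over all draws and $\Delta=\omega(p)(g(p)^z-g(a_i)^z)$. The expectation is $(1-\eta)\|g\|_P^z+\eta h^z$, which is within $3\eta\|g\|_P^z$ of $\|g\|_P^z$.

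For $z\in\{1,2\}$ and $u,v\ge0$ we have $|u^z-v^z|\le\eta v^z+(2/\eta)|u-v|^z$. Together with (3), this gives
$$|\Delta|\le\eta\,\frac{n_i}{s_i}\,g(a_i)^z+\frac{2\tau}{\eta}.$$
Truncate each $\Delta$ to $[-2\tau/\eta,2\tau/\eta]$. This changes $t^{-1}\sum\Delta$, and also its expectation, by at most $\eta h^z\le4\eta\|g\|_P^z$.

There are at most $2st$ truncated terms. By Hoeffding's inequality, their sum divided by $t$ deviates from its mean by more than $\eta\alpha^z$ with probability at most $2\exp(-\eta^6st/16)$. The errors add up to at most $(3+4+4+1)\eta\|g\|_P^z$. □

**CLAIM 4.3.** *In Case 2 there is a family $\mathcal G$ of $e^{O(L)}$ functions, all 1-Lipschitz, with the following property. For every $C\in\mathcal C$ with $F(C)\le3\alpha/\eta$, some $g\in\mathcal G$ satisfies $g\ge\mathbf d_C$ and $\|g\|_P\le(1+2\chi+O(\eta))F(C)$. Every $g\in\mathcal G$ has $\|g\|_P\ge\alpha$.*

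*Proof.* Let $Y\in\mathcal Y$ shadow $C$, and put
$$g_0(p)=\min_{y\in Y}\big(\mathbf d(p,y)+\mathbf d_C(y)\big)\ge\mathbf d_C(p).$$
Let $c$ be the center of $C$ that serves $p$. Choosing $y$ nearest to $c$ shows that $g_0(p)\le\mathbf d_C(p)+2\mathbf d_Y(c)$. Hence
$$\|g_0\|_P\le F(C)+2\|\mathbf d_Y\|_{P[C]}\le(1+2\chi)F(C)\le9\alpha/\eta.$$
In particular, $g_0\le9\alpha/\eta$ on $P$. We may therefore discard every $y$ with $\mathbf d_C(y)>9\alpha/\eta$.

Round each remaining value $\mathbf d_C(y)$ up to a number $(\eta\alpha/n)(1+\eta)^j$ with integer $j\ge0$, and let $g$ be the resulting minimum. Then $g_0\le g\le(1+\eta)g_0+\eta\alpha/n$, which gives the bounds on $\|g\|_P$. Each $y$ has $O(\log n)$ possible outcomes. Thus at most $|\mathcal Y|\cdot O(\log n)^k=e^{O(L)}$ functions arise. □

**LEMMA 4.4.** *In Case 2, with probability at least $1/2$, Lemma 2.3 applies on $\mathcal C$ with $x=2+O(\eta)$, $y=1+2\chi+O(\eta)$, and $\delta=12\eta$.*

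*Proof.* Let $\bar\Gamma$ be the average of the $T$ samples. We have $s\ge KL$ and $sT\ge Kk\ln n$. For large $K$, a union bound shows that with probability at least $1/2$ the estimate of Lemma 4.2(ii) holds

- for each single $\Gamma_t$ and every $g\in\mathcal G\cup\{\mathbf d_{\mathcal A}\}$, and
- for $\bar\Gamma$ and every $g=\mathbf d_C$ with $C\in\mathcal C$.

Assume this, and fix $C\in\mathcal C$. If $F(C)\le3\alpha/\eta$, Claim 4.3 gives $\|\mathbf d_C\|_\Gamma\le(1+2\chi+O(\eta))F(C)$. Otherwise, Lemma 4.2(i) gives the stronger bound $2F(C)$.

Let $r=\max_tr_t$. Since $r_t\le\|\mathbf d_{\mathcal A}\|_{\Gamma_t}$, we have $r\le(1+12\eta)\alpha$. The set $H$ arises from $\bar\Gamma$ by moves of total cost $T^{-1}\sum_tr_t^z\le r^z$. Consequently,
$$\|\mathbf d_C\|_H\le\|\mathbf d_C\|_{\bar\Gamma}+r\le(2+24\eta)F(C).$$
The choice of $\Gamma$ guarantees $\|\mathbf d_C\|_\Gamma\ge r$, and so
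$$\|\mathbf d_C\|_H+\|\mathbf d_C\|_\Gamma\ge\|\mathbf d_C\|_{\bar\Gamma}\ge(1-12\eta)F(C).\qquad\square$$

In both cases $x+y=\psi+O(\eta)$, which yields our second construction.

**THEOREM 4.5.** *For every fixed $D>\psi^z$, every set of $n$ points in a metric space has a coreset of distortion $D$ and size $O(k\sqrt{\log n})$.*

## 5. Lower bounds.

Given a small weighted set $S$, we find a center set $C^+$ that is good for $P$ but bad for $S$, and a center set $C^-$ for which the reverse holds. All these centers are input points, so $S$ may use them too. The instances must withstand this.

### 5.1. The construction.

Let $q=\lceil1/\eta\rceil$. Start with a set of *bulk* points, each having a color in $[N]=\{1,\dots,N\}$. Add $q$ *stars*. Star $i$ has a root $o_i$, joined to one leaf $\ell_{i,J}$ for every $J\subseteq[N]$. The leaf $\ell_{i,J}$ is also joined to all bulk points with color in $J$. Write $\bar J=[N]\setminus J$.

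In the graph $G_1$, root–leaf edges have length $\chi$ and leaf–bulk edges have length $1$.

In the graph $G_2$, these lengths are $1$ and $2$. Moreover, $G_2$ has vertices $x_J$ and $y_J$ for all $J\subseteq[N]$, and a vertex $o_0$. Edges of length $1$ join

- $x_I$ to every bulk point with color in $I$,
- $y_J$ to every $x_I$ with $I\subseteq J$, and
- $o_0$ to every $y_J$.

We use the shortest path metrics. Every vertex is within distance $4$ of every bulk point, so both diameters are less than $10$.

### 5.2. Proof of the lower bounds.

**CLAIM 5.1.** *Let $S$ be a weighted set in $G_1$ whose bulk points have colors in $J$. Let $C^-=\{o_1,\dots,o_q,\ell_{1,J}\}$. For some $i$, the set $C^+=\{\ell_{i,\bar J}\}$ satisfies*
$$\mathrm{cost}(C^+,S)\ge(1-\eta)(1+2\chi)^z\,\mathrm{cost}(C^-,S).$$
*Every bulk point $p$ with color outside $J$ has $\mathbf d_{C^+}(p)\le1$ and $\mathbf d_{C^-}(p)\ge1+\chi$.*

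*Proof.* Choose a star $i$ that contributes at most a $1/q$ fraction of $\mathrm{cost}(C^-,S)$. It suffices to show that $\mathbf d_{C^+}\ge(1+2\chi)\mathbf d_{C^-}$ on the rest of $S$.

A bulk point of $S$ is within distance $1$ of $C^-$. It is not adjacent to $\ell_{i,\bar J}$, and the leaves form one side of a bipartition of $G_1$. A path between the two therefore has at least three edges, and length at least $1+2\chi$.

A vertex of another star is within distance $\chi$ of $C^-$. A path from it to $C^+$ crosses the bulk, so it has length at least $2=(1+2\chi)\chi$.

Finally, a bulk point with color outside $J$ is adjacent to $C^+$ and not to $C^-$. □

**CLAIM 5.2.** *Let $I\subseteq J$. Let $S$ be a weighted set in $G_2$ whose bulk points have colors in $I$, and in which every $x_{I'}$ has $I'\subseteq J$. Let $C^-=\{o_0,\dots,o_q,x_I,y_J\}$. For some $i$, the set $C^+=\{\ell_{i,\bar J}\}$ satisfies*
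$$\mathrm{cost}(C^+,S)\ge(1-\eta)4^z\,\mathrm{cost}(C^-,S).$$
*Every bulk point $p$ with color outside $J$ has $\mathbf d_{C^+}(p)\le2$ and $\mathbf d_{C^-}(p)\ge3$.*

*Proof.* Choose $i$ as before. Every point of $S$ is within distance $1$ of $C^-$. Outside star $i$, the vertices at distance less than $4$ from $\ell_{i,\bar J}$ are the bulk points with color outside $J$ and some vertices $x_{I'}$ with $I'\not\subseteq J$. None of these belongs to $S$.

The vertices at distance less than $3$ from $p$ are bulk points, and vertices $x_{J'},y_{J'},\ell_{j,J'}$ for which $J'$ contains the color of $p$. None of these belongs to $C^-$. Also, $p$ is adjacent to $C^+$. □

Let $M\ge(q+2)(2^N+1)/\eta$. We define two kinds of *blocks*, each with a parameter $s\ge1$.

- A block of the first kind consists of all vertices of $G_1$. Here $s=\lfloor\eta N\rfloor$.
- A block of the second kind consists of the vertices of $G_2$ other than the $x_I$ with $|I|>s$, with distances still measured in $G_2$. Here $s=\lfloor\sqrt{\eta N}\rfloor$.

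In each case, choose the number of bulk points so that the block has $M$ points, and color them as evenly as possible.

Let $S$ be a weighted subset of a block $B$, with at most $s$ points. Let $I$ be the set of colors of its bulk points. For the first kind put $J=I$. For the second kind, let $J$ be the union of $I$ and all $I'$ with $x_{I'}\in S$, so that $|J|\le s^2$.

In both cases $|J|\le\eta N$. Hence all but $3\eta M$ points of $B$ are bulk points with color outside $J$. The claims give sets $C^+,C^-\subseteq B$, of at most $q+3$ points each, such that
$$\begin{gathered}\mathrm{cost}(C^+,S)\ge(1-\eta)u^z\,\mathrm{cost}(C^-,S),\\ \mathrm{cost}(C^+,B)\le(b_+^z+O(\eta))M,\qquad\mathrm{cost}(C^-,B)\ge(b_-^z-O(\eta))M.\end{gathered}\tag{4}$$
The triple $(u,b_+,b_-)$ is $(1+2\chi,1,1+\chi)$ for the first kind and $(4,2,3)$ for the second. Thus $ub_-/b_+$ equals $\psi$ and $6$, respectively.

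**LEMMA 5.3.** *Let $P$ consist of $t=\lfloor k/(q+3)\rfloor\ge1$ blocks of one kind, with the same $N$ and with sizes differing by at most one. Let points of different blocks be at distance $1/\eta$. If a coreset $S$ of distortion $D\le81$ has fewer than $\eta ts$ points, then $D\ge(ub_-/b_+)^z-O(\eta)$.*

*Proof.* Call a block *crowded* if it contains more than $s$ points of $S$. Fewer than $\eta t$ blocks are crowded, and they contain at most $2\eta n$ input points. Let $W$ be the weight of $S$ in these blocks. Placing one center in each uncrowded block shows that
$$\eta^{-z}W\le D\,(10^zn+2\eta n\cdot\eta^{-z}).$$
Therefore $W=O(\eta)n$.

Now form $C^+$ and $C^-$ by using (4) in every uncrowded block and one arbitrary center in every crowded block. Both sets have at most $k$ points, and every point is served within its block. Hence
$$\begin{aligned}D(b_+^z+O(\eta))n&\ge\mathrm{cost}(C^+,S)\\&\ge(1-\eta)u^z\big(\mathrm{cost}(C^-,S)-10^zW\big)\ge(1-\eta)u^z(b_-^z-O(\eta))n.\qquad\square\end{aligned}$$

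**THEOREM 5.4.** *For every fixed $D<6^z$ there is a $k_0$ such that, for all $k\ge k_0$ and $n\ge k^2$, some $n$-point metric space requires $\Omega(k\sqrt{\log n})$ points in every coreset of distortion $D$. If $D<\psi^z$, the bound is $\Omega(k\log n)$.*

*Proof.* Choose $\eta$ so small that the conclusion of Lemma 5.3 fails for the appropriate kind of block. Let $N=\lfloor\frac14\log_2n\rfloor$. Each block has at least $\sqrt n$ points, so the conditions on $M$ and $s$ hold when $k_0$ is large. Every coreset then has at least $\eta ts$ points. □

*Remark 1.* Some lower bound on $k$ is needed. For $k=1$, let $H=P[\mathcal A]$ with $\mathcal A$ optimal. Let $\Gamma$ be a diametral pair of $P$, each point having weight $(2\alpha/\mathrm{diam}(P))^z/2$. Then $\alpha\le\|\mathbf d_C\|_\Gamma\le2\alpha$ for all $C\in\mathcal C$, so three points achieve distortion $4^z$.

## 6. Applications.

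### 6.1. Centers outside the input.

Suppose that the coreset must lie in $P$ but must work for all sets of at most $k$ centers in $X$. The middle range then vanishes.

**THEOREM 6.1.** *In this setting, $O(k)$ points suffice for every fixed $D>9^z$, whatever the space $X$. For fixed $D<9^z$, large $k$, and $n\ge k^2$, some inputs require $\Omega(k\log n)$ points, even with $|X|\le2n$.*

*Proof.* Lemma 3.2 allows centers in $X$, and Observation 2.2(ii) gives $\bar\alpha\le2(1+\eta)F(C)$. Apply Lemma 2.3 with $x=3+2\eta$ and $y=2x$.

For the lower bound, replace $\chi$ by $1$ in $G_1$, and let only the bulk be input points. Every leaf is then at distance $1$ or $3$ from each bulk point. The sets $C^-=\{\ell_{1,J}\}$ and $C^+=\{\ell_{1,\bar J}\}$ satisfy (4) with $(u,b_+,b_-)=(3,1,3)$ and $s=\lfloor\eta N\rfloor$. The proofs of Lemma 5.3 and Theorem 5.4 apply unchanged. □

### 6.2. Streaming.

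At most $n$ points of a metric space $X$ arrive one at a time. After each arrival, the algorithm outputs a coreset of the current set $P_t$, for centers in $P_t$. It can measure distances between, and output, only points that it currently stores. A discarded point is lost. An *adaptive adversary* chooses each point after seeing all previous outputs.

**THEOREM 6.2.** *Against an adaptive adversary, the following hold.*

(i) *For fixed $D>6^z$, an algorithm storing $\mathrm{poly}(k,\log n)$ points maintains a coreset of distortion $D$ at all times, with probability at least $1-1/n$.*

(ii) *For fixed $D<6^z$ and $k\ge k_0(D)$, every algorithm that does so with positive probability must store $\Omega(n)$ points.*

*Proof.* Part (i) is proved in Appendix A. For (ii), let $X=G_2$, with $N=\lceil n/2\rceil$ colors and one bulk point of each color. Suppose that the algorithm stores at most $\sigma\le\eta N/(q+2)-2$ points.

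The adversary sends the bulk and then $o_0,\dots,o_q$, and continues in rounds. At the start of a round, let $J$ be the set of colors that have appeared in an output since the bulk ended. The adversary sends $x_J$, $y_J$, and $\ell_{1,\bar J},\dots,\ell_{q,\bar J}$.

The bulk points with colors in $J$ were all in memory when the bulk ended, so $|J|\le\sigma$. Hence one of the first $\sigma+1$ rounds ends with an output $S$ that uses no color outside that round's $J$. By then, at most $\eta N$ points outside the bulk have been sent, and every $x_{I'}$ among them has $I'\subseteq J$.

Claim 5.2 with $I=J$ now gives (4), with $P_t$ in place of $B$ and with $C^+,C^-\subseteq P_t$. So $S$ has distortion at least $6^z-O(\eta)>D$. □

## 7. Conclusions.

For large $k$ and every constant distortion other than $\psi^z$ and $6^z$, we have determined the optimal size of metric coresets up to a constant factor. We have not determined the size at these two values. The critical values for each fixed $k$ also remain open, and Remark 1 shows that they depend on $k$. Finally, it would be interesting to know whether coresets of size $O(k\sqrt{\log n})$ can be found in polynomial time throughout the middle range.

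## Appendix A. Streaming against an adaptive adversary.

We treat past and future centers differently. Past centers may have been forgotten, but they are independent of fresh random choices. Future centers may depend on the output, but we can inspect each of them on arrival.

### A.1. Summarizing a ring.

Write $x_+=\max(x,0)$.

**LEMMA A.1.** *Let $V$ be a weighted set of total weight one, lying within distance $R>0$ of a point $o$. Let $Z\subseteq X$ be a fixed, unknown set of at most $n$ points, and let $K$ be a constant. One can compute a random weighted set $S\subseteq V\cup\{o\}$ of size $O(k^2\log n)$, with weights between $1/O(k^2\log n)$ and $9$, that has the following property with probability at least $1-n^{-K}$. Every nonempty $C\subseteq X$ with $|C|\le k$ satisfies*
$$\|\mathbf d_C\|_V\le\|\mathbf d_C\|_S+3\sqrt\eta\,R,\tag{5}$$
$$\mathrm{cost}(C,S)\le6^z\Big(\mathrm{cost}(C,V)+\sum_{p\in V}\mathbf w(p)\big(R^z-\mathbf d_{C\setminus Z}(p)^z\big)_+\Big)+O(\eta)R^z.\tag{6}$$

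*Proof.* Let $m=\lceil k\kappa/\eta\rceil$. Given an ordering of $V$, carve it in $m$ rounds. In round $j$, let $\gamma_j$ be the first point with positive residual weight, and remove the $1/m$ units of residual weight nearest to it. Let $\rho_j\le2R$ be the largest distance at which weight is removed. Then (1) holds.

Put $r_j=\min(\rho_j,R)$. If $\rho_j<R$, let $e_j=\gamma_j$ and $t_j=1$. Otherwise let $e_j=o$ and $t_j=R/\rho_j$. Define $S$ by giving weight $3^{z-1}/m$ to each $e_j$ and weight $2\cdot3^{z-1}t_j^z/m$ to each $\gamma_j$.

Fix $C$, and write $b=\mathbf d_C$, $v_j=b(\gamma_j)$, and $h_j=b(e_j)$. Then $\mathrm{cost}(C,S)$ is the average of
$$E_j=3^{z-1}\big(h_j^z+2(t_jv_j)^z\big)\ge(h_j+2t_jv_j)^z.$$
Call $j$ *bad* if $\rho_j\ge\eta R$ and a point of $C$ spoils it. By Claim 3.1, at most $\eta m$ rounds are bad. Every other round has $r_j\le2t_jv_j+2\eta R$.

Let $p$ be a point that loses weight in round $j$. Then $b(p)\le h_j+r_j$. This is at most $E_j^{1/z}+2\eta R$ if $j$ is not bad, and at most $E_j^{1/z}+R$ in any case. Minkowski's inequality gives (5).

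For the upper bound, first suppose that $v_j\ge R$. Both $h_j$ and $t_jv_j$ are at most $b(p)+R$, so
$$E_j\le6^z\max(b(p),R)^z=6^z\big(R^z+(b(p)^z-R^z)_+\big).$$
If instead $v_j<R$, then $h_j\le v_j+r_j$ and $E_j=O(R^z)$. If moreover $j$ is not bad, then $h_j\le3v_j+2\eta R$. Since $z\in\{1,2\}$, we get
$$E_j\le3^{z-1}(3^z+2)v_j^z+O(\eta)R^z\le6^zv_j^z+O(\eta)R^z.$$
Let $\nu\in\mathbb R^V$ be the distribution of $\gamma_j$ for a uniformly random $j$. Averaging these bounds gives
$$\mathrm{cost}(C,S)\le6^z\Big(\langle\nu,\min(b,R)^z\rangle+\langle\mathbf w,(b^z-R^z)_+\rangle\Big)+O(\eta)R^z.\tag{7}$$

We next make $\nu$ nearly unbiased, using Blackwell's argument [4]. If $V$ is ordered by increasing values of a function $\phi$, then $\phi(\gamma_j)\le\phi(p)$ for every $p$ losing weight in round $j$. Thus $\langle\phi,\nu-\mathbf w\rangle\le0$.

Generate orderings successively, using $\phi=\sum_{i<t}(\nu_i-\mathbf w)$ for the $t$th. Each step increases the squared Euclidean norm of this sum by at most $2$. After $\lceil2|V|/\eta^2\rceil$ steps, the average of the $\nu_i$ is within $\eta$ of $\mathbf w$ in the $\ell_1$ norm.

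Draw $O(k\log n)$ of these orderings independently, and average their sets $S$ and their distributions $\nu$. Inequalities (5) and (7) are preserved. Apply Hoeffding's inequality to each of the at most $(n+1)^k$ possible sets $C\cap Z$. With probability at least $1-n^{-K}$, all $C$ satisfy
$$\langle\nu,\min(b,R)^z\rangle\le\langle\nu,\min(\mathbf d_{C\cap Z},R)^z\rangle\le\langle\mathbf w,\min(\mathbf d_{C\cap Z},R)^z\rangle+2\eta R^z.$$
Finally, $\min(\mathbf d_{C\cap Z},R)^z\le\min(b,R)^z+(R^z-\mathbf d_{C\setminus Z}^z)_+$ pointwise. Substituting into (7) gives (6). □

### A.2. The algorithm.

We use Chen's streaming algorithm in the following form.

**THEOREM A.2** (see [6]). *There is a one-pass algorithm that stores $\mathrm{poly}(k,1/\eta,\log n,\log(1/\lambda))$ points and turns a stream $Q$ of at most $n$ points into a subset $\widetilde Q$ with positive integer weights of total $|Q|$. For every fixed $Q$ and fixed nonempty $C\subseteq X$ with $|C|\le k$, the value $\mathrm{cost}(C,\widetilde Q)$ is within a factor $1\pm\eta$ of $\mathrm{cost}(C,Q)$ with probability at least $1-\lambda$.*

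This is the estimate for a single center set in the proofs of [6, Lemmas 3.5 and 5.4], composed as in [6, Appendix B]. The bound on the error uses $C\subseteq Q$ only to bound the cost of $C$ from below, and Observation 2.2(ii) replaces that step.

As in [3], write $P_t$ as a disjoint union of $O(\log n)$ completed dyadic intervals of the stream. We output the union of one summary for each. While a dyadic interval $Q$ is arriving, we run an independent copy of Theorem A.2 on it and reveal nothing about that copy. At any time, $O(\log n)$ intervals are arriving or in use.

When $Q$ is complete, compute a constant factor approximation $\mathcal A$ for $\widetilde Q$, and fix $\Phi=\mathrm{cost}(\mathcal A,\widetilde Q)$. If $\Phi=0$, the summary is $\widetilde Q[\mathcal A]$. Otherwise we *publish* a summary as follows.

1. Let $R_0=(\eta\Phi/n)^{1/z}$. Give each $p\in\widetilde Q$ the least radius $R(p)=(1+\eta)^jR_0$, with integer $j\ge0$, that is at least $\mathbf d_{\mathcal A}(p)$.
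2. Group points with the same nearest center and the same radius into a ring, as in [6]. There are $O(|\mathcal A|\log n)$ rings.
3. Apply Lemma A.1 to each ring with fresh randomness, scale by the weight of the ring, and take the union. Round all weights up to powers of $1+\eta$.

Whenever a later point $c$ would lower $\mathrm{cost}(\mathcal A,\widetilde Q)$ by at least $\eta\Phi/k$, add it to $\mathcal A$ and publish again. This happens at most $k/\eta$ times.

Each summary has $O(k^3\log^2n)$ points. So the whole *transcript* of $Q$, listing the times, stream indices, and weights of its publications, has $\Lambda=O(k^4\log^3n)$ bits. This bound does not depend on $\lambda$, and we set $\lambda=2^{-\Lambda}n^{-k-4}$. The algorithm stores $\mathrm{poly}(k,\log n)$ points.

*Proof of Theorem 6.2(i).* Fix an interval $Q$, and fix all random choices except those of its copy of Theorem A.2. The stream up to the end of $Q$ is then fixed, and the remainder is determined by the transcript of $Q$. Over all transcripts, at most $2^\Lambda n^k$ center sets can occur. With probability at least $1-n^{-4}$, the set $\widetilde Q$ is accurate for all of them.

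At each publication, let $Z$ be the set of all points that have arrived so far. It is fixed before the fresh randomness is drawn. For large $K$, a union bound shows that all these events and all applications of Lemma A.1 succeed with probability at least $1-1/n$.

Let $S$ be the current summary of $Q$, and let $C\subseteq P_t$ be a nonempty set of at most $k$ points. We may assume $\Phi>0$. No point of $C\setminus Z$ caused a new publication, so
$$\sum_{p\in\widetilde Q}\mathbf w(p)\big(\mathbf d_{\mathcal A}(p)^z-\mathbf d_{C\setminus Z}(p)^z\big)_+\le\eta\Phi.$$
The choice of radii gives $\sum_p\mathbf w(p)(R(p)^z-\mathbf d_{\mathcal A}(p)^z)=O(\eta)\Phi$. By Observation 2.2(ii), $\Phi$ is at most an absolute constant times $\mathrm{cost}(C,\widetilde Q)$.

Sum (6) over the rings, and combine (5) over the rings by Minkowski's inequality. We obtain
$$(1-O(\sqrt\eta))\,\mathrm{cost}(C,\widetilde Q)\le\mathrm{cost}(C,S)\le(6^z+O(\eta))\,\mathrm{cost}(C,\widetilde Q).$$
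The same bounds hold with $Q$ in place of $\widetilde Q$, because $\widetilde Q$ is accurate for $C$. Adding them over the intervals that form $P_t$ and rescaling completes the proof. □
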